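# A Nearly Tight Mistake Bound for Polynomial-time Learning of Noisy Linear Threshold Functions, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many mistakes an efficient algorithm must make when it learns a linear threshold function on-line under random classification noise. The examples lie in $n$ dimensions and have $b$-bit integer coordinates. Without noise, a polynomial-time learner needs only $poly(n,b)$ mistakes, however many examples it sees. The same is true with noise if running time is ignored.

We show that a learner cannot have all three properties, assuming that the Learning with Errors (LWE) problem is hard for polynomial-size circuits. Fix a noise rate in $(0,1/2)$ and $\delta>0$, and let $b$ and $T\ge n^{2+\delta}b$ be polynomially bounded. Then every polynomial-time learner can be forced to make $n^{1-\delta}\sqrt{bT}$ mistakes on $T$ examples. We also give a polynomial-time learner that makes $O(n\sqrt{(b+\log n)T})$ mistakes with probability $0.9$. In the PAC model, the same assumption implies that an efficient learner needs $n^{1-\delta}/\epsilon^2$ examples to reach inverse-polynomial error $\epsilon$. If learning parity with noise is subexponentially hard, this last bound holds even for conjunctions.

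The proof rests on a way of turning LWE samples into examples whose labels are biased on a single hidden hyperplane and nearly unaffected elsewhere. Each sample gives a periodic signal, at a frequency that we choose at random and then discard. Averaged over the frequency, the signals cancel away from the hyperplane.

## 1 Introduction

Blum, Frieze, Kannan and Vempala [BFKV98] proved that linear threshold functions can be PAC-learned in polynomial time when each label is flipped independently with probability $\eta<1/2$. Their algorithm tolerates noise, as variants of the Perceptron Algorithm do [Byl94]. Like linear programming, it also remains efficient when the separation parameter $\sigma$ is exponentially small.

On noiseless data, however, linear programming achieves more. In the PAC model it reaches error $\epsilon$ from $\tilde O(n/\epsilon)$ examples. In the on-line model, cutting-plane methods make only $O(n^2(b+\log n))$ mistakes on an arbitrarily long sequence [MT94]. Can the result of [BFKV98] be strengthened to give such guarantees?

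There is no statistical obstacle. For fixed $\eta$, minimizing the number of disagreements still needs only $\tilde O(n/\epsilon)$ examples. A weighted vote over all $2^{O(n^2b)}$ threshold functions makes $O(n^2b)$ expected mistakes with respect to the true labels [BPS09]. Neither method is efficient. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ24] give an efficient on-line learner that tolerates even Massart noise. Its excess error over $T$ rounds is $o(T)$, but its bound grows with $T$ and requires a large separation parameter.

The closest earlier lower bounds concern restricted algorithms. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis showed that efficient Statistical Query algorithms need the equivalent of roughly $1/(\sigma^{1/2}\epsilon^2)$ examples [DDKWZ23a], and roughly $\sqrt n/\epsilon^2$ examples in the Gaussian case [DDKWZ23b]. Hardness for general algorithms has been derived from LWE when the noise rate may depend on the example [DKMR22, Tie23]. Those proofs exclude polynomial-time learning from any polynomial number of examples. By [BFKV98], no such statement holds for random classification noise.

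We prove the following for general algorithms, with no restriction on their hypotheses. The assumptions are stated in Section 1.2.

**Theorem 1** *Assume LWE. Fix $\eta\in(0,1/2)$, $\delta\in(0,1)$, and polynomially bounded integer functions $b=b(n)\ge1$ and $T=T(n)\ge n^{2+\delta}b$. For every on-line learner running in time $poly(n,b,T)$, there are linear threshold functions and sequences of $T$ points in $\{0,\dots,2^b-1\}^n$ on which, with probability $1-o(1)$, the learner makes at least $n^{1-\delta}\sqrt{bT}$ mistakes.*

The sequence is fixed in advance, and $b=1$ gives the Boolean cube. The next theorem shows that none of the three exponents can be raised, apart from the loss of $\delta$.

**Theorem 2** *There is a randomized on-line learner, running in time $poly(n,b,T)$, that for every linear threshold function and every sequence of $T$ points in $\{0,\dots,2^b-1\}^n$ makes $O\big(n\sqrt{(b+\log n)T}/(1-2\eta)\big)$ mistakes with probability at least $0.9$.*

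Our construction also applies to the PAC model.

**Theorem 3** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. Let $\epsilon=\epsilon(n)\le n^{-\delta}$, with $1/\epsilon$ polynomially bounded. For all large $n$, a polynomial-time distribution-free learner needs more than $n^{1-\delta}/\epsilon^2$ noisy examples to reach error $\epsilon$ with probability $2/3$,*

*(a) for linear threshold functions on $\{0,1\}^n$, assuming LWE;*

*(b) even for conjunctions on $\{0,1\}^n$, under distributions with $\sigma=\Omega(1/\sqrt{n\log n})$, assuming subexponential LPN.*

Under its assumption, part (b) shows that both exponents in the $\tilde O(1/(\sigma^2\epsilon^2))$ upper bound of [DDKWZ23a] are optimal.

**Remark:** With *arbitrary* labels, an unbounded learner achieves regret $O(n\sqrt{bT})$ [LW94] and sample size $O(n/\epsilon^2)$. So, under our assumptions, polynomial time costs a learner almost all the statistical benefit of the noise being random.

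The proof of Theorem 1 has two parts. First we consider points that are positive exactly when they lie on a hidden hyperplane $z=s\cdot v$, an event of small probability $p$. For an integer $u$, the integral $\int_0^1e^{2\pi i\alpha u}d\alpha$ is $1$ if $u=0$ and is $0$ otherwise. An LWE sample with secret $s$ lets us produce a random point $(v,z)$ together with an estimate of this integrand at $u=z-s\cdot v$. We use the estimate to bias a coin, and we report the coin as the label.

This works for all frequencies $\alpha$ except a set of measure roughly $p$. The label probabilities are therefore wrong by roughly $p$, and this discrepancy cannot be detected from far fewer than $1/p^2$ examples. Until then an efficient learner cannot identify the positive points, and roughly $1/p$ of them go by. This is the source of the square root.

Second, we store nearly $n^2b$ independent hidden hyperplanes in one threshold function, and we present them one after another. This step uses an exponentially small separation parameter, which is the regime that [BFKV98] was designed to handle.

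### 1.1 The structure of this paper

Section 2 states the Hidden Hyperplane Lemma. Section 3 derives Theorems 1 and 3(a) from it, and Section 4 proves Theorem 2. The lemma itself is proved in Section 5. Section 6 adapts the argument to conjunctions.

### 1.2 Notation, definitions, and preliminaries

A target vector $w^*$ labels $x$ positive if $w^*\cdot x>0$ and negative otherwise. The *separation parameter* of a set of examples is the minimum of $|w^*\cdot x|/(|w^*||x|)$ over the set. Labels are written as $1$ and $0$, except in Section 4.

In each on-line round the learner receives a point, predicts its label, and then sees the label flipped independently with probability $\eta$. A *mistake* is a prediction that differs from the true label. Thus the expected number of disagreements with the observed labels is $\eta T$ plus $1-2\eta$ times the expected number of mistakes. The learner knows $n,b,T$ and $\eta$.

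In the PAC model the examples are independent draws from an unknown distribution. The hypothesis may be any polynomial-time computable function, and its error is measured against the target.

We use the following form of the LWE assumption.

> **LWE.** There are a polynomially bounded modulus $q=q(\lambda)\ge\lambda^3$ and an efficiently samplable distribution $\chi$ on the integers in $[-\lambda,\lambda]$ with the following property. Draw $s\sim\chi^\lambda$. A *real* sample is $(a,\;a\cdot s+\nu \bmod q)$, with $a$ uniform in $\mathbb Z_q^\lambda$ and $\nu\sim\chi$. A *null* sample is uniform in $\mathbb Z_q^{\lambda+1}$. No polynomial-size circuit family distinguishes polynomially many real samples from null samples with non-negligible advantage.

This follows from the worst-case hardness, for quantum circuits, of approximating shortest vector problems on lattices within polynomial factors [Reg09]. The reduction to short secrets is from [ACPS09].

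Only Theorem 3(b) uses the next assumption. Hardness at this level is also assumed in [YZ16]. The algorithm of [BKW03] takes time $2^{O(d/\log d)}$.

> **Subexponential LPN.** Draw $f$ uniformly from $\mathbb F_2^d$. A real sample is a uniformly random linear form together with its value at $f$, flipped with probability $\eta_0$. In a null sample the value is a fair coin. For every constant $\eta_0\in(0,1/2)$, circuits of size $2^{O(\sqrt d)}$ distinguish real from null samples with advantage $o(1)$.

When several values of $n$ correspond to one value of $\lambda$, we apply these assumptions at the least favorable $n$. This is allowed because circuits are non-uniform.

We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to the nearest integer.

## 2 The Hidden Hyperplane Lemma

A *prediction problem* consists of a random secret $s$, a distribution $U$ on examples that does not depend on $s$, and a labeling $c_s$. The probability $p$ that an example is positive must be the same for every $s$. Sampling $s$, sampling from $U$ and evaluating $c_s$ must be possible with circuits of size $poly(\lambda)$.

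Draw $s$, and run an on-line predictor on $2\tau$ independent examples from $U$ at noise rate $\eta$. The predictor *wins* if it makes at most $p\tau/2$ mistakes in the last $\tau$ rounds. This is half the expected number made by always predicting "negative". The problem is *$\tau$-hard* if every randomized predictor of circuit size $poly(\lambda)$ wins with probability $o(1)$.

The *hidden hyperplane problem* with range $R$ has secret $s\sim\chi^\lambda$. An example is a uniformly random integer pair
$$v\in\{0,\dots,R-1\}^\lambda,\qquad z\in[-\lambda^2R,\lambda^2R].$$
It is positive if $z=s\cdot v$. Since $|s\cdot v|\le\lambda^2R$, we have $p=1/(2\lambda^2R+1)$.

**Lemma 1 (Hidden Hyperplane Lemma)** *Assume LWE and fix $\eta\in(0,1/2)$. Let $R$ and $\tau$ be polynomially bounded in $\lambda$, and suppose that*

*(i) $\tau\le \big(R/(\lambda^2q^2)\big)^2$, and*

*(ii) $p\tau\ge\lambda$.*

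*Then the hidden hyperplane problem with range $R$ is $\tau$-hard.*

The modulus $q$ is one fixed polynomial, while $R$ may be any polynomial. So $\tau$ can be taken within a fixed power of $\lambda$ of $1/p^2$.

## 3 The Lower Bounds

Given $\delta$, put $\lambda=\lceil n^{\mu}\rceil$, where the constant $\mu>0$ is small enough that for large $n$
$$\lambda^{20}q^4\le n^\delta. \tag{1}$$
A quantity is then polynomially bounded in $n$ exactly when it is polynomially bounded in $\lambda$. We take $n$ large throughout.

### 3.1 One hyperplane

Write $z+\lambda^2R$ and the coordinates of $v$ in binary, and append a bit equal to $1$. This uses $O(\lambda\log\lambda)$ bits. Let $\phi(v,z)\in\{0,1\}^{\lambda^4}$ list all products of two of these bits, padded with zeros. Expanding the square gives an integer vector $w_s$ such that
$$w_s\cdot\phi(v,z)=1-2(z-s\cdot v)^2. \tag{2}$$
This value is a nonzero integer, and it is positive exactly on the positive examples. It is polynomially bounded, so its absolute value is less than $B=2^\lambda$.

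### 3.2 Many hyperplanes in one threshold function

**Proof of Theorem 1.** Define
$$K=\left\lfloor\frac n{2\lambda^4}\right\rfloor,\quad L=\left\lfloor\frac{b\lfloor n/4\rfloor}{\lambda}\right\rfloor,\quad J=KL,\quad \tau=\left\lfloor\frac T{2J}\right\rfloor,\quad R=\lceil\lambda^2q^2\sqrt\tau\,\rceil .$$
Then $n^2b/(10\lambda^5)\le J\le n^2b/8$, and so $\tau\ge n^\delta$. Condition (i) of Lemma 1 holds by the choice of $R$. Condition (ii) holds because, by (1),
$$p\tau\ge\frac{\sqrt\tau}{5\lambda^4q^2}\ge\lambda. \tag{3}$$

*The target.* Set aside $K$ blocks of $\lambda^4$ coordinates. Draw independent secrets $s(j,k)$ for $1\le j\le L$ and $1\le k\le K$. On block $k$, the target vector $w^*$ equals
$$\sum_{j=1}^LB^{L-j}w_{s(j,k)}.$$
Take two further groups of $\lfloor n/4\rfloor$ coordinates. Give the first group weights $1,2^b,2^{2b},\dots$, and give the second group their negatives. By filling these coordinates with base-$2^b$ digits, an example can add to $w^*\cdot x$ any integer of absolute value less than $B^L$. We call this integer the *offset*. Unused coordinates are zero.

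*The sequence.* There is a phase of $2\tau$ rounds for each pair $(j,k)$, in increasing order of $j$. Each example of phase $(j,k)$ is made from a fresh pair $(v,z)$. It has $\phi=\phi(v,z)$ in block $k$, zeros in the other blocks, and offset
$$-\sum_{i<j}B^{L-i}\,w_{s(i,k)}\cdot\phi .$$
The offset is in range, and we get
$$w^*\cdot x=\sum_{i\ge j}B^{L-i}\,w_{s(i,k)}\cdot\phi .$$
The term $i=j$ has absolute value at least $B^{L-j}$. The absolute values of the others total at most $(B-1)\sum_{i>j}B^{L-i}<B^{L-j}$. So the label of $x$ is $c_{s(j,k)}(v,z)$. Any rounds left after the last phase are filled with the zero vector.

*The mistakes.* Nothing that the learner sees before phase $(j,k)$ depends on $s(j,k)$. Within the phase, the map from $(v,z)$ to $x$ uses only earlier secrets. We therefore obtain a polynomial-size predictor for the hidden hyperplane problem. It draws the earlier secrets, simulates the earlier phases, and then passes its own examples to the learner as phase $(j,k)$.

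Apply Lemma 1 to the phase in which this predictor is most likely to win. It follows that each phase has more than $p\tau/2$ mistakes with probability $1-o(1)$, uniformly over the phases. By Markov's inequality, with probability $1-o(1)$ this happens in at least half of the phases. Using (3) and $\tau\ge T/(4J)$, the number of mistakes is then at least
$$\frac{Jp\tau}4\ge\frac{\sqrt{JT}}{40\lambda^4q^2}\ge\frac{n\sqrt{bT}}{130\lambda^{6.5}q^2}\ge n^{1-\delta}\sqrt{bT}.$$
The target and the sequence were drawn independently of the noise and of the learner's coins. By averaging, some fixed choice of them has the same guarantee. □

### 3.3 The PAC model

The *$K$-fold mixture* of a prediction problem has $K$ independent secrets. An example consists of a uniformly random index $k$ and a draw from $U$, and it is labeled using the $k$th secret.

**Lemma 2** *Suppose that a prediction problem is $\tau$-hard, that $p\ge200\epsilon$, and that $K$ and $\tau$ are polynomially bounded. For large $\lambda$, a polynomial-size learner given at most $K\tau/10$ noisy examples from the $K$-fold mixture reaches error $\epsilon$ with probability less than $2/3$.*

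**Proof.** Suppose otherwise. A predictor picks $k$ uniformly, draws the other $K-1$ secrets, and builds a sample from the mixture. Whenever the index is $k$, it uses the next of its own first $\tau$ labeled examples. It runs the learner on this sample and follows the resulting hypothesis in the last $\tau$ rounds.

We apply Markov's inequality three times. First, the predictor runs out of examples with probability at most $1/10$. Second, with an unlimited supply, $k$ would be independent of the target and the hypothesis. So if the error is at most $\epsilon$, the error on index $k$ exceeds $10\epsilon$ with probability at most $1/10$. Third, if it does not exceed $10\epsilon$, the number of mistakes exceeds $100\epsilon\tau\le p\tau/2$ with probability at most $1/10$.

The predictor thus wins with probability at least $2/3-3/10$, a contradiction. □

**Proof of Theorem 3(a).** Take
$$R=\lfloor1/(600\lambda^2\epsilon)\rfloor,\qquad \tau=\big\lfloor (R/(\lambda^2q^2))^2\big\rfloor,\qquad K=\lfloor n/\lambda^4\rfloor.$$
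Then $p\ge200\epsilon$ and $\tau=\Omega(1/(\lambda^8q^4\epsilon^2))$. Since $1/\epsilon\ge n^\delta$, inequality (1) gives $p\tau\ge\lambda$. So Lemma 1 applies.

Encode an example with index $k$ by placing $\phi(v,z)$ in block $k$ and zeros elsewhere. By (2), the mixture is labeled by a linear threshold function on $\{0,1\}^n$. Lemma 2 now rules out samples of size up to
$$K\tau/10=\Omega\big(n/(\lambda^{12}q^4\epsilon^2)\big),$$
which exceeds $n^{1-\delta}/\epsilon^2$ by (1). □

## 4 A Nearly Matching Algorithm

We show that if the examples lie in $\boldsymbol R^n$ and have separation parameter at least $\sigma$, then $O(\sqrt{VT}/\rho)$ mistakes suffice, where
$$V=n\ln(4/\sigma),\qquad\rho=1-2\eta.$$
This implies Theorem 2. Indeed, after a constant coordinate is appended, every threshold function on the grid can be represented with $|w\cdot x|\ge1$ at every grid point. By Cramer's rule, these inequalities have a solution of length $2^{O(n(b+\log n))}$. Hence $V=O(n^2(b+\log n))$.

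The algorithm combines known ingredients. It keeps exponential weights over a convex body and evaluates them by sampling, as in [KV02]. Its loss is a rescaled version of the convex loss used in [Byl94, DGT19, DKTZ24].

We need two facts about log-concave distributions.

* There is an absolute constant $C\ge1$ such that, if $w$ has a log-concave density, $x\neq0$ and $m\ge0.8\,\mathbf E|w\cdot x|$, then for all $u\ge0$ [Bor74],
$$\Pr(|w\cdot x|\ge um)\le2e^{-u/C}. \tag{4}$$
* Let $g$ be an efficiently computable convex function with Lipschitz constant $\Gamma\ge2$ on a ball of radius $2$. One can sample from the density proportional to $e^{-g}$, within variation distance $\epsilon'$, in time $poly(n,\log\Gamma,1/\epsilon')$ [LV06].

By (4), there is an absolute constant $C'$ such that, whenever $|\ell(w)|\le2|w\cdot x|/m$ and $0\le\gamma\le1/(4C)$,
$$\mathbf E\,e^{-\gamma\ell(w)}\le1-\gamma\,\mathbf E\,\ell(w)+C'\gamma^2. \tag{5}$$
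Set
$$\gamma=\sqrt{\frac V{(90C+C')T}},\qquad\xi=45C\gamma .$$
We may assume $\xi\le\rho$, since otherwise $T=O(\sqrt{VT}/\rho)$ and there is nothing to prove. In particular, $\gamma\le1/(4C)$. In this section the true label $c_t$ and the observed label $y_t$ are $\pm1$.

**The On-line Algorithm.** In round $t$, let $P_t$ be the density proportional to $\exp(-\gamma\sum_{i<t}\ell_i(w))$ on the ball $|w|\le2$.

1. Let $A^{\pm}=\mathbf E_{P_t}\max(\pm w\cdot x_t,0)$ and $A=A^++A^-$. Estimate each of $A^+$ and $A^-$ to within $A/10$ by sampling.
2. Predict the sign with the larger estimate. Let $m_t$ be the sum of the two estimates.
3. If $m_t<\sigma|x_t|/(18CV)$, give up and predict arbitrarily from now on. Otherwise, on seeing $y_t$, define
$$\ell_t(w)=\frac{(\rho-\xi)|w\cdot x_t|-y_t(w\cdot x_t)}{m_t}.$$

Each $\ell_t$ is convex, and Step 3 bounds its Lipschitz constant by $36CV/\sigma$. So $P_t$ can be sampled in polynomial time. By (4), $w\cdot x_t$ has second moment $O(A^2)$. Polynomially many samples therefore make all the estimates accurate with probability $0.99$.

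**Proof of Theorem 2.** Take $|w^*|=1$ and put $r_t=|w^*\cdot x_t|/m_t$. For the analysis, stop before the update in the first round where an estimate is inaccurate or $r_t>18CV$. Both events are determined before the noise of that round is drawn. The algorithm cannot give up before this stopping time.

Let $Z_t$ be the average of $\exp(-\gamma\sum_{i<t}\ell_i)$ over the ball, so $Z_1=1$. Let $M_t$ count the mistakes through round $t$. Averaging over the noise,
$$\mathbf E\,\ell_t(w)=\frac{2\rho\max(-c_t\,w\cdot x_t,0)-\xi|w\cdot x_t|}{m_t}.$$
We have $0.8A\le m_t\le1.2A$. On a mistake, $\mathbf E_{P_t}\max(-c_t\,w\cdot x_t,0)\ge0.4A$. So the mean of $\ell_t$ over $P_t$ and the noise is at least $\frac{2\rho}3(M_t-M_{t-1})-2\xi$.

Since $2\gamma\xi+C'\gamma^2=V/T$, inequality (5) shows that $Z_{t+1}\exp(\frac{2\rho\gamma}3M_t-Vt/T)$ is a supermartingale. By the maximal inequality, except with probability $e^{-5}$ we have in every round before stopping
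$$\ln Z_{t+1}\le5+V-\tfrac{2\rho\gamma}3M_t. \tag{6}$$

Next, $\ell_t(w^*)$ has conditional mean $-\xi r_t$ and lies in an interval of length $2r_t$. Put $\theta=5\gamma/V$, so that $\theta r_t\le2\xi$. Hoeffding's lemma gives
$$\mathbf E\,e^{\theta\ell_t(w^*)}\le e^{-\theta\xi r_t+\theta^2r_t^2/2}\le1.$$
So, except with probability $e^{-5}$, in every round before stopping
$$\gamma\sum_{i\le t}\ell_i(w^*)\le V. \tag{7}$$

Suppose that (6) and (7) hold and that the estimates are accurate. This has probability more than $0.9$. Let $W$ be the ball of radius $\sigma/2$ about $w^*$. It has an $e^{-V}$ fraction of the total volume. Every $w\in W$ satisfies $c_i(w\cdot x_i)\ge|w^*\cdot x_i|/2$, so each $\ell_i$ is linear on $W$. By Jensen's inequality and (7), $W$ contributes at least $e^{-2V}$ to $Z_t$.

With (6), this gives $P_t(W)\ge e^{-3V-5}$. On the other hand, (4) gives $P_t(W)\le2e^{-r_t/(2C)}$. Hence $r_t\le2C(3V+6)\le18CV$, and by induction we never stop. Finally,
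$$-2V\le\ln Z_{T+1}\le5+V-\tfrac{2\rho\gamma}3M_T,$$
so $M_T=O(V/(\rho\gamma))=O(\sqrt{VT}/\rho)$. □

## 5 Proof of Lemma 1

We first show that it is enough to simulate the noisy labels approximately. A *simulator with accuracy $\Delta$* is a randomized circuit of size $poly(\lambda)$. It takes a parameter $\zeta$ from a set of $N\le poly(\lambda)$ values, reads fresh samples, and outputs an example $X$ with a label $y$. We require the following.

(a) On null samples, for every $\zeta$, the example has distribution $U$, and $y=1$ with probability $\eta$ independently of $X$.

(b) On real samples, for every secret $s$ there is a $\zeta$ for which the example has distribution $U$ and, for all $X$,
$$\big|\Pr(y=1\mid X)-\eta-(1-2\eta)c_s(X)\big|\le\Delta .$$

An additional error of $2^{-\Omega(\lambda)}$ in variation distance is allowed in both conditions. This covers finite-precision arithmetic and the truncation of rejection sampling.

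**Lemma 3** *Suppose that a prediction problem has a simulator with accuracy $\Delta$. Let $\tau$ be polynomially bounded, with $\tau\Delta^2=o(1)$ and $p\tau\ge\lambda$. If the problem is not $\tau$-hard, then for infinitely many $\lambda$ a circuit of size $poly(\lambda)$ distinguishes real from null samples with advantage $\Omega(1/N)$.*

**Proof.** Take a predictor that wins with probability at least a constant $c>0$ for infinitely many $\lambda$. Put $k=p\tau$. Among the last $\tau$ rounds, consider the first $\lfloor2k\rfloor$ in which it predicts "positive", or all such rounds if there are fewer. Define its *score* as the sum of $y-\eta$ over these rounds.

The distinguisher picks $\zeta$ uniformly and runs the predictor on $2\tau$ simulated examples. It accepts if the score is at least $0.3(1-2\eta)k$.

On null samples, each label is independent of the current example and of the past. The score is a martingale with at most $2k$ nonzero increments, each bounded by $1$. By Azuma's inequality, the distinguisher accepts with probability $2^{-\Omega(\lambda)}$.

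Now suppose that the predictor is given examples with exact random classification noise. With probability $1-o(1)$, the last $\tau$ rounds contain between $0.9k$ and $1.1k$ positive examples. If the predictor also wins, then it predicts "positive" at most $1.6k$ times, and at least $0.4k$ of these predictions are right. Its score is then at least $0.4(1-2\eta)k$ plus the sum of the centered noise over the selected rounds. That sum is again a martingale with at most $2k$ bounded increments. So the score reaches the threshold with probability at least $c-o(1)$.

Finally, consider real samples and the value of $\zeta$ given by (b). The relative entropy of a coin of bias $a$ from a coin of bias $a'$ is at most $(a-a')^2/(a'(1-a'))$. Given $s$, the rounds are independent. Thus the simulated sequence has relative entropy at most $2\tau\Delta^2/(\eta(1-\eta))=o(1)$ from the exact one. By Pinsker's inequality, the distinguisher accepts real samples with probability at least $(c-o(1))/N$. □

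We now build a simulator from LWE samples. Viewing such samples as periodic signals in a hidden direction is an idea from [BRST21, GVV22], and our randomized rounding is a form of modulus switching [BLPRS13]. The additional step here is to average over a hidden frequency. We round with the Fejér kernel, which makes the calculation exact.

For an integer $H\ge2$, this kernel is
$$F_H(t)=\sum_{|j|<H}(1-|j|/H)\,e(jt).$$
It satisfies $0\le F_H\le H$. Take $H=\lfloor q/2\rfloor$. For real $t$ and any integer $m$ with $|m|<H$,
$$\frac1q\sum_{a\in\mathbb Z_q}F_H(a/q-t)\,e(-ma/q)=(1-|m|/H)\,e(-mt), \tag{8}$$
because only the term $j=m$ survives the sum over $a$. The case $m=0$ shows that $F_H(a/q-t)/q$ is a probability distribution on $a\in\mathbb Z_q$.

**Good frequencies.** Call $\alpha\in[0,1)$ *good* if $\|j\alpha\|\ge\lambda H/R$ for all $1\le j<H$. The other frequencies have measure at most
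$$2\lambda H^2/R\le\lambda q^2/(2R). \tag{9}$$
Define a distribution on $\mathbb Z_q$ by
$$\pi_\alpha(a)=\frac1{qR}\sum_{v=0}^{R-1}F_H(a/q-\alpha v).$$
For good $\alpha$ and $0<|j|<H$, summing a geometric series gives
$$\Big|\frac1R\sum_{v=0}^{R-1}e(j\alpha v)\Big|\le\frac1{2R\|j\alpha\|}\le\frac1{2\lambda H}.$$
Consequently $q\,\pi_\alpha(a)\le1+1/\lambda$ for all $a$.

**The simulator.** Fix the constant $D=1+\lceil1/\eta\rceil$, and let
$$\Phi(t)=\frac{F_D(t)-1}{D-1}=\sum_{0<|h|<D}\varphi_h\,e(ht).$$
The coefficients $\varphi_h$ are nonnegative and sum to $1$, and $-\eta\le\Phi\le1$. The parameter $\zeta$ ranges over the multiples of $1/R$ in $[0,1-\eta]$. Thus $N\le R+1$, and $\eta+\zeta\Phi$ takes values in $[0,1]$.

1. Draw $\alpha$ uniformly from $[0,1)$. If it is not good, output an example from $U$ with an independent label that is $1$ with probability $\eta$.
2. Otherwise read samples $(a,\beta)$ until one is accepted. Accept each with probability $\frac13\prod_{i=1}^\lambda q\,\pi_\alpha(a_i)$.
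3. Independently for each $i$, draw $v_i\in\{0,\dots,R-1\}$ with probability proportional to $F_H(a_i/q-\alpha v_i)$. Draw $z$ uniformly from its range.
4. Output $(v,z)$, with label $1$ with probability $\eta+\zeta\,\Phi(\alpha z-\beta/q)$.

The quantity in Step 2 is at most $(1+1/\lambda)^\lambda/3<1$, and its average over $a$ is exactly $1/3$. So $\lambda$ attempts suffice except with probability $2^{-\Omega(\lambda)}$.

Given a good $\alpha$, the accepted $a$ and the vector $v$ have joint distribution
$$\prod_{i=1}^\lambda\frac{F_H(a_i/q-\alpha v_i)}{qR}. \tag{10}$$
Summing over $a$ shows that $v$ is uniform. Hence the example has distribution $U$ and is independent of $\alpha$.

On null samples, $\beta$ is uniform and independent of $(\alpha,v,z)$. Since $D<q$, the function $\Phi(\alpha z-\beta/q)$ has mean zero over $\beta$. This proves (a).

On real samples, $\beta=a\cdot s+\nu \bmod q$. Steps 2 and 3 use only $a$, so $\nu$ remains independent of $(\alpha,a,v,z)$. Put $u=z-s\cdot v$. By (10), the $a_i$ are independent given $\alpha$ and $v$. Apply (8) with $m=hs_i$, noting that $|hs_i|\le D\lambda<H$. For good $\alpha$ we obtain
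$$\mathbf E\big[e(h(\alpha z-\beta/q))\mid\alpha,v,z\big]=\kappa_h\,e(h\alpha u),$$
where
$$\kappa_h=\mathbf E[e(-h\nu/q)]\prod_{i=1}^\lambda\Big(1-\frac{|hs_i|}H\Big).$$
The important point is that $\kappa_h$ does not depend on $\alpha$, $v$ or $z$. Also $|\kappa_h|\le1$, and $q\ge\lambda^3$ gives $\kappa_h=1+O(1/\lambda)$ uniformly in $s$.

Let $G(t)=\sum_h\varphi_h\kappa_he(ht)$. This function is real, $|G|\le1$, and $G(0)\ge1-\eta$ for large $\lambda$. We have shown that
$$\Pr(y=1\mid v,z)=\eta+\zeta\int_{\alpha\text{ good}}G(\alpha u)\,d\alpha .$$
Since $u$ is an integer and $G$ has no constant term,
$$\int_0^1G(\alpha u)\,d\alpha=G(0)\,c_s(v,z).$$

Now $(1-2\eta)/G(0)\le1-\eta$, so some allowed $\zeta$ is within $1/R$ of this ratio. For that $\zeta$, the bound (9) gives
$$\big|\Pr(y=1\mid v,z)-\eta-(1-2\eta)c_s(v,z)\big|\le\frac{\lambda q^2}{2R}+\frac1R\le\frac{\lambda q^2}R .$$
This proves (b) with $\Delta=\lambda q^2/R$.

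Condition (i) of Lemma 1 gives $\tau\Delta^2\le1/\lambda^2$. If the problem were not $\tau$-hard, Lemma 3 would yield an LWE distinguisher with advantage $\Omega(1/R)$, which is not negligible. □

## 6 Conjunctions

To prove Theorem 3(b) we replace real frequencies by parities. Reductions from ordinary to sparse noisy equations, in a similar spirit, appear in [BBTV25].

Fix an integer $D$ with $2^{-D}\le\eta/2$, and let $\eta_0=\eta/(2D)$. For a sufficiently small constant $\mu\in(0,\delta/4)$, put
$$r=\Big\lfloor\log_2\frac1{200\epsilon}\Big\rfloor,\qquad t=\lceil\mu\log_2n\rceil,\qquad\lambda=2^t,\qquad g=\lceil\mu r\rceil .$$
Note that $r=\Theta(\log n)$. Let $F$ be the field with $\lambda$ elements, let $\mathrm{Tr}:F\to\mathbb F_2$ be its trace, and let $\omega_1,\dots,\omega_r$ be distinct elements of $F$.

**The prediction problem.** The secret is a uniformly random polynomial $f$ over $F$ of degree less than $g$. We regard it as an LPN secret of $d=gt=\Theta(\log^2n)$ bits, so $poly(\lambda)=2^{O(\sqrt d)}$. An example is a uniform pair $(a,v)\in F^r\times\mathbb F_2^r$. It is positive if
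$$v_i=\mathrm{Tr}(a_if(\omega_i))\quad\text{for every }i.$$
Thus $p=2^{-r}\in[200\epsilon,400\epsilon)$.

**The simulator.** Draw a uniform binary $D\times r$ matrix $M$. Call it *good* if the columns that occur at least $g$ times span $\mathbb F_2^D$. If $M$ is not good, some nonzero vector is orthogonal to all these columns. The corresponding combination of rows then has fewer than $2^Dg$ ones. For small enough $\mu$, this has probability at most
$$2^{D}\,2^{-r}\sum_{i<2^Dg}\binom ri\le p\,n^{\delta/4}=:\Delta .$$

A vector $a\in F^r$ determines $D$ linear forms in the bits of the secret,
$$\Lambda_j(f)=\sum_{i=1}^rM_{ji}\,\mathrm{Tr}(a_if(\omega_i)).$$
For good $M$, the $\mathbb F_2$-linear map $a\mapsto(\Lambda_1,\dots,\Lambda_D)$ is onto. To see this, suppose that polynomials $f_1,\dots,f_D$ of degree less than $g$ satisfy $\sum_j\Lambda_j(f_j)=0$ for all $a$. Then $\sum_jM_{ji}f_j(\omega_i)=0$ for every $i$. If a column $c$ occurs at least $g$ times, then $\sum_jc_jf_j$ has $g$ roots and so is zero. Such columns span, so every $f_j$ is zero.

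If $M$ is not good, the simulator outputs a uniform example with an independent label of bias $\eta$. Otherwise it reads $D$ samples $(\Lambda_j,\beta_j)$. By Gaussian elimination it draws $a$ uniformly among the vectors that give these forms, and it draws $v$ uniformly. Let $I$ be the indicator of the event $Mv=\beta$. The simulator outputs $(a,v)$, with label $1$ with probability
$$\eta+\zeta(I-2^{-D}),\qquad\text{where}\quad\zeta=\frac{1-2\eta}{(1-\eta_0)^D-2^{-D}}.$$
The denominator is at least $1-\eta$, so $\zeta\le1-\eta$ and this is a valid probability. The example is uniform and independent of $M$.

On null samples $I$ has conditional mean $2^{-D}$, which gives condition (a). On real samples, put $u_i=v_i+\mathrm{Tr}(a_if(\omega_i))$. Then $I=1$ exactly when $Mu$ equals the vector of LPN errors. Averaged over *all* matrices $M$, this event has probability $(1-\eta_0)^D$ if $u=0$, and $2^{-D}$ otherwise. Omitting the matrices that are not good changes the label probability by at most $\Delta$. This gives condition (b), with $N=1$.

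**Proof of Theorem 3(b).** Take $\tau=\lfloor p^{-2}n^{-2\delta/3}\rfloor$. Then $\tau\Delta^2\le n^{-\delta/6}$, and $p\tau=\Omega(n^{\delta/3})$ exceeds $\lambda$. By Lemma 3 and subexponential LPN, the problem is $\tau$-hard.

Form the $K$-fold mixture with $K=\lfloor(n-1)/(2r\lambda)\rfloor$. Use one Boolean coordinate for each tuple $(k,i,a',v')\in[K]\times[r]\times F\times\mathbb F_2$, and one constant coordinate $x_0=1$. An example $(a,v)$ with index $k$ turns on the $r$ coordinates $(k,i,a_i,v_i)$.

Call a coordinate *wrong* if $v'\ne\mathrm{Tr}(a'f_k(\omega_i))$, where $f_k$ is the $k$th secret. An example is positive exactly when all wrong coordinates are zero, so the target is a conjunction. It is represented by
$$x_0-2\sum_{j\text{ wrong}}x_j>0,$$
with separation parameter at least $1/(2\sqrt{n(r+1)})$.

Lemma 2 rules out samples of size up to
$$K\tau/10=\Omega\big(n^{1-\mu-2\delta/3}/(\epsilon^2\log n)\big),$$
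which exceeds $n^{1-\delta}/\epsilon^2$. □

## 7 Discussion and Open Problems

The algorithm of [BFKV98] shows that noise tolerance is compatible with the polynomial running time of linear programming. Our results show that, assuming LWE, an efficient noise-tolerant learner cannot also have the mistake bound or the sample size of linear programming.

The factor $n^\delta$ lost in our bounds comes from the dimension of the LWE instance. We do not know whether the bounds can be made tight up to a constant. We have also kept $\eta$ fixed, and the right bound when $\eta$ tends to zero with $T$ remains to be determined.

Theorem 3(b) uses subexponential hardness because its secrets have only $O(\log^2n)$ bits. Can the bound for conjunctions be derived from the polynomial hardness of LWE or LPN?
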